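# Synthesizing Language Learners from Initial Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

An *indexed family* is a class of languages given by an effective list of decision procedures. Baliga, Case and Jain (1999) showed that, whenever such a family can be behaviorally correctly learned from positive data with at most $a$ anomalies, a learner with the same bound can be computed from the list.

We give a short, self-contained proof of their theorem for every $a \in N \cup \{*\}$. The learner uses its data to well-order the natural numbers so that the target eventually becomes an initial segment, and it always conjectures an initial segment. A conjecture can then be too long or too short, but not both, and each case is settled by a count. No construction in stages is needed for the learner.

## 1 Introduction

A $\mathbf{TxtBc}^a$-*learner* reads a listing of a language and keeps conjecturing grammars. It succeeds if, from some point on, each of its grammars is wrong on at most $a$ numbers (cf. Gold (1967), Case and Lynes (1982), Osherson and Weinstein (1982)).[^1] A *synthesizer* is an algorithm which turns a description of a class of languages into a learner for that class.

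For learners required to settle on a single grammar, synthesis fails even for classes described by two grammars (Osherson, Stob and Weinstein (1988)). The main theorem of Baliga, Case and Jain (1999, Theorem 30) is, by contrast, positive: for each $a$, one synthesizer produces a $\mathbf{TxtBc}^a$-learner for every indexed family that has one. Their proof also characterizes these families by a version of Angluin's (1980) tell-tale condition. Each language $L$ of the family must have a finite subset $S$ such that, for all $L'$ in the family,

$$S \subseteq L' \subseteq L \ \Rightarrow\ \mathrm{card}(L - L') \leq 2a.$$

The present paper reproves both results (Theorem 7 and Corollary 4 in Section 3 below).

Necessity of the condition is easy. It is also fairly easy to obtain from it a learner making $2a$ errors, by following a descending chain of languages consistent with the data. The difficulty is to reduce $2a$ to $a$ when $0 < a < *$, since a grammar cannot withdraw a number it has enumerated. For this, Baliga, Case and Jain (1999, Lemma 29) enumerate each conjecture in stages. They keep track of deleted candidates, temporarily cancelled candidates, a largest and a smallest surviving candidate, and a selection from the numbers on which those two differ, with ties broken according to earlier stages. They must then analyze how all of these move from stage to stage.

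We instead order the *numbers*, once for each conjecture and before any candidate is judged. The longer a number survives as the consistent languages are intersected one after another, the earlier it is placed. The conjecture is then given by one formula, and the verification concerns only the set which that formula defines (Lemma 6 below).

Several ingredients come from the original proof: the use of a smallest language in a chain of consistent ones, the preference for numbers lying deep in that chain, and the cutoff of counts at the length of the data. The chain also appears as the *critical languages* of Kleinberg and Mullainathan (2024). Our necessity proof is the usual locking sequence argument of Blum and Blum (1975). What we add is the single well-order, with the resulting formula and count.

Other related work mostly concerns $a \in \{0, *\}$, where $2a = a$ and the difficulty does not arise. Lange, Grieser and Zeugmann (2005) study anomalies for indexed families, with emphasis on $a = *$ (see also the survey of Lange, Zeugmann and Zilles (2008)). Charikar and Pabbaraju (2024) and Kalavasis, Mehrotra and Velegkas (2024) use the $a = *$ condition to characterize forms of language generation. Cipriani, Ritter and San Mauro (2026) prove a tell-tale theorem for noneffective learning up to an equivalence relation. This does not cover $0 < a < *$, since agreement up to $a$ errors is then not transitive. For the full synthesis theorem we know of no earlier proof simpler than the original one.

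[^1]: The value $a = *$ allows each grammar any finite number of errors.

## 2 Preliminaries

### 2.1 Notation

We write $N = \{0, 1, 2, \ldots\}$, and $\leq$ is always the usual order. A *language* is an r.e. subset $L$ of $N$, and $\overline{L} = N - L$. Proper inclusion is written $\subset$.

The letter $a$ ranges over $N \cup \{*\}$. We read $\mathrm{card}(A) \leq *$ as "$A$ is finite" and put $2* = *$. By $A =^a B$ we mean $\mathrm{card}((A - B) \cup (B - A)) \leq a$. Thus $A =^a B$ and $B =^a C$ imply $A =^{2a} C$.

Let $\varphi$ be an acceptable programming system (Rogers (1967)). The domain of $\varphi_e$ is $W_e$, and $e$ is called a *grammar* for $W_e$.

An *initial segment* of a linear order $\preceq$ on $N$ is a set $A$ such that $y \preceq z$ and $z \in A$ imply $y \in A$. Of any two initial segments of the same order, one contains the other.

### 2.2 Learning Machines

Data are presented as sequences over $N \cup \{\#\}$, where $\#$ marks a pause. For such a sequence $\sigma$, $\mathrm{content}(\sigma)$ is the set of numbers occurring in it, and $|\sigma|$ is its length. A *text* for $L$ is an infinite sequence $T$ with content $L$. Its first $n$ entries form $T[n]$.

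A *learning machine* $\mathbf{M}$ computes, from each finite sequence, either a grammar or the symbol ?, which never counts as correct. As in Baliga, Case and Jain (1999), $\mathbf{M}_0, \mathbf{M}_1, \ldots$ is a standard list of machines: from a program for any machine one can compute the index of a listed machine which learns at least the same languages. We use the list only to state the theorem in its original form.

### 2.3 Behaviorally Correct Identification

**Definition 1** (Case and Lynes (1982)) $\mathbf{TxtBc}^a(\mathbf{M})$ is the class of languages $L$ such that, on every text $T$ for $L$, we have $W_{\mathbf{M}(T[n])} =^a L$ for all but finitely many $n$. We write $\mathcal{L} \in \mathbf{TxtBc}^a$ if $\mathcal{L} \subseteq \mathbf{TxtBc}^a(\mathbf{M})$ for some $\mathbf{M}$.

## 3 Results

**Definition 2** A program $x$ is a *uniform decision procedure* if $\varphi_x(\cdot, \cdot)$ is total and $\{0,1\}$-valued. With $x$ understood, we put $U_i = \{z \mid \varphi_x(i, z) = 1\}$. The indexed family given by $x$ is $\mathcal{U}_x = \{U_i \mid i \in N\}$.

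**Definition 3** An *$a$-tell-tale* for $L \in \mathcal{U}_x$ is a finite $S \subseteq L$ such that $\mathrm{card}(L - L') \leq 2a$ for every $L' \in \mathcal{U}_x$ with $S \subseteq L' \subseteq L$.

We state the characterization first. Its two directions are Lemmas 5 and 6 below.

**Corollary 4** (Baliga, Case and Jain (1999)) *Let $x$ be a uniform decision procedure. Then $\mathcal{U}_x \in \mathbf{TxtBc}^a$ iff every $L \in \mathcal{U}_x$ has an $a$-tell-tale.*

**Lemma 5** *If $\mathcal{U}_x \subseteq \mathbf{TxtBc}^a(\mathbf{M})$, then every $L \in \mathcal{U}_x$ has an $a$-tell-tale.*

PROOF. Suppose $L \in \mathcal{U}_x$ has none. Fix a text $T$ for $L$, and let $\sigma_0$ be the empty sequence.

Given a finite $\sigma_s$ with content in $L$, choose $L' \in \mathcal{U}_x$ with $\mathrm{content}(\sigma_s) \subseteq L' \subseteq L$ and $L' \neq^{2a} L$. Since $\sigma_s$ begins some text for $L'$, it has a finite extension $\tau_s$, with content in $L'$, such that $W_{\mathbf{M}(\tau_s)} =^a L'$. Hence $W_{\mathbf{M}(\tau_s)} \neq^a L$. Let $\sigma_{s+1}$ be $\tau_s$ followed by $T(s)$.

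Then $\bigcup_s \sigma_s$ is a text for $L$ on which $\mathbf{M}$ is wrong at each of the infinitely many $\tau_s$, a contradiction. ∎

The next lemma contains the synthesizer.

**Lemma 6** *From $a$ and $x$ one can compute a program for a machine $\mathbf{M}$ with the following property. If $x$ is a uniform decision procedure and $L \in \mathcal{U}_x$ has an $a$-tell-tale, then $L \in \mathbf{TxtBc}^a(\mathbf{M})$.*

PROOF. *The conjecture.* Given $\sigma$, put $n = |\sigma|$ and

$$P = \{i \leq n \mid \mathrm{content}(\sigma) \subseteq U_i\}, \qquad r(z) = \min(\{i \in P \mid z \notin U_i\} \cup \{n+1\}).$$

Order $N$ by decreasing $r$: let $y \preceq z$ iff either $r(y) > r(z)$, or $r(y) = r(z)$ and $y \leq z$. This is a well-order, because $r$ takes finitely many values. The words *initial segment*, *first* and *last* refer to $\preceq$. Let

$$K = \bigcap \{U_i \mid i \in P \text{ and } U_i \text{ is an initial segment}\},$$

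the empty intersection being $N$. If $a = *$, let $H = K$. Otherwise let

$$H = \{z \mid \text{at most } a \text{ numbers } y \leq n \text{ satisfy } y \preceq z \text{ and } y \notin K\}. \tag{1}$$

The machine conjectures $H$.

*A grammar for $H$ can be computed.* The finite set $P$ and the relation $\preceq$ are computable from $x$ and $\sigma$. The set $K$ is r.e., since

$$z \in K \ \Leftrightarrow\ (\forall i \in P)\big[z \in U_i \ \vee\ (\exists u, v)[u \preceq v \wedge v \in U_i \wedge u \notin U_i]\big].$$

For $a \in N$, enumerate $z$ into $H$ once all but at most $a$ members of the finite set $\{y \leq n \mid y \preceq z\}$ have appeared in $K$. This procedure, including the computation of $P$, is uniform in $a$, $x$ and $\sigma$. The s-m-n theorem therefore gives a grammar $\mathbf{M}(\sigma)$ for it, as a total recursive function of $a$, $x$ and $\sigma$.

*The target becomes an initial segment.* Let $L = U_j$ have the $a$-tell-tale $S$, let $T$ be a text for $L$, and take $\sigma = T[n]$. Put $J = \{i \leq j \mid L \subseteq U_i\}$, so that $j \in J$. For each $i \leq j$ outside $J$, the text eventually shows a number outside $U_i$. Hence, for all large $n$,

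$$S \subseteq \mathrm{content}(\sigma) \quad\text{and}\quad P \cap \{0, \ldots, j\} = J.$$

For these $n$ we have $r(z) > j$ if $z \in L$, whereas $r(z) = \min\{i \in J \mid z \notin U_i\} \leq j$ if $z \notin L$. So $L$ is an initial segment, and *the order on $\overline{L}$ does not depend on $n$*.

The languages intersected in the definition of $K$ now form a finite chain which includes $L$. Thus $K$ is one of them, so $K \in \mathcal{U}_x$ and $S \subseteq K \subseteq L$. By the choice of $S$,

$$\mathrm{card}(L - K) \leq 2a. \tag{2}$$

This settles $a = *$.

*Counting the errors.* Let $a \in N$. Let $E$ consist of the first $a + 1$ members of $\overline{L}$, or all of them if there are fewer. The finite set $E$ does not depend on $n$, so for all large $n$ we also have $E \subseteq \{0, \ldots, n\}$. Fix such an $n$.

The count in (1) cannot decrease as $z$ moves later in the order, and it is $0$ for $z \in K$, since $K$ is an initial segment. So $H$ is an initial segment containing $K$. As $L$ is also an initial segment, there are just two cases.

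*Case 1: $H \subset L$.* Let $z$ be the first number outside $H$. By (1), at least $a + 1$ numbers $y \preceq z$ lie outside $K$, and those other than $z$ belong to $H$. So $\mathrm{card}(H - K) \geq a$, and (2) gives $\mathrm{card}(L - H) \leq a$.

*Case 2: $L \subseteq H$.* Suppose $\mathrm{card}(H - L) > a$. Then $E$ has $a + 1$ members, and the initial segment $H$ contains them all. Let $z$ be the last of them. Every $y \in E$ satisfies $y \leq n$, $y \preceq z$ and $y \notin K$, so $z \notin H$ by (1), a contradiction. Hence $\mathrm{card}(H - L) \leq a$.

In both cases $W_{\mathbf{M}(T[n])} = H =^a L$. ∎

The two lemmas give the main theorem.

**Theorem 7** (Baliga, Case and Jain (1999, Theorem 30)) *For every $a \in N \cup \{*\}$ there is a recursive function $f$ such that, for every uniform decision procedure $x$,*

$$\mathcal{U}_x \in \mathbf{TxtBc}^a \ \Rightarrow\ \mathcal{U}_x \subseteq \mathbf{TxtBc}^a(\mathbf{M}_{f(x)}).$$

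PROOF. Let $f(x)$ be the index computed from the program which Lemma 6 supplies for $a$ and $x$. If $\mathcal{U}_x \in \mathbf{TxtBc}^a$, then each $L \in \mathcal{U}_x$ has an $a$-tell-tale by Lemma 5. So $L \in \mathbf{TxtBc}^a(\mathbf{M}_{f(x)})$ by Lemma 6. ∎

N.B. Without the restriction $y \leq n$, formula (1) would define $K$ together with the next $a$ numbers. This is the natural guess, since $L$ ends between $0$ and $2a$ places after $K$. The restriction is there so that $H$ can be enumerated uniformly. It may lengthen $H$, but Case 2 shows that $H$ eventually overshoots $L$ by at most $a$ places.

**Example 8** Let $a = 1$, $U_0 = N$ and $U_{i+1} = N - \{2i, 2i+1\}$. If $P = \{0\}$, then $H = N$. Otherwise let $i + 1$ be the least positive member of $P$. The order ends with $2i, 2i+1$, and $K = U_{i+1}$. Conjecturing $K$ would make two errors on the target $N$. Instead, $H = N$ if $n < 2i+1$, and $H = N - \{2i+1\}$ otherwise. The latter set makes one error on each of $N$ and $U_{i+1}$.

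## 4 Future Directions

The synthesizer of Lemma 6 is uniform in $a$, but it has to be given $a$. We do not know whether one can compute, from $x$ alone, a machine which attains the least anomaly bound possible for $\mathcal{U}_x$.

Decidability of the $U_i$ is what makes $\preceq$ computable and $K$ enumerable. It would be useful to know whether an order of this kind can be put to work for classes given only by a list of grammars. There, Baliga, Case and Jain (1999, Theorem 12) synthesize behaviorally correct learners for classes learnable with a single conjecture, at the price of doubling the anomaly bound.

## References

Angluin, D. (1980). Inductive inference of formal languages from positive data. *Information and Control*, *45*, 117–135.

Baliga, G., Case, J., & Jain, S. (1999). The synthesis of language learners. *Information and Computation*, *152*, 16–43.

Blum, L. & Blum, M. (1975). Toward a mathematical theory of inductive inference. *Information and Control*, *28*, 125–155.

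Case, J. & Lynes, C. (1982). Machine inductive inference and language identification. In *Proceedings of the 9th International Colloquium on Automata, Languages and Programming*, volume 140 of *Lecture Notes in Computer Science*, (pp. 107–115). Springer-Verlag.

Charikar, M. & Pabbaraju, C. (2024). Exploring facets of language generation in the limit. arXiv:2411.15364.

Cipriani, V., Ritter, M., & San Mauro, L. (2026). The tolerant learning hierarchy for c.e. sets. arXiv:2607.06694.

Gold, E. M. (1967). Language identification in the limit. *Information and Control*, *10*, 447–474.

Kalavasis, A., Mehrotra, A., & Velegkas, G. (2024). On characterizations for language generation: Interplay of hallucinations, breadth, and stability. arXiv:2412.18530.

Kleinberg, J. & Mullainathan, S. (2024). Language generation in the limit. arXiv:2404.06757.

Lange, S., Grieser, G., & Zeugmann, T. (2005). Inductive inference of approximations for recursive concepts. *Theoretical Computer Science*, *348*, 15–40.

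Lange, S., Zeugmann, T., & Zilles, S. (2008). Learning indexed families of recursive languages from positive data: A survey. *Theoretical Computer Science*, *397*, 194–232.

Osherson, D., Stob, M., & Weinstein, S. (1988). Synthesizing inductive expertise. *Information and Computation*, *77*, 138–161.

Osherson, D. & Weinstein, S. (1982). Criteria of language learning. *Information and Control*, *52*, 123–138.

Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability.* McGraw-Hill.
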